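# A Short Proof of Implementability for Counterfactual Bit Transmission, with a Correction for Fair Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Moses proposed two programs in which a sender transmits a bit unless it believes that its goal would be met even if it skipped the current round. Their main theorem states that both programs have de facto implementations over channels with bounded delay, with eventual delivery, and with only fair delivery. It also states that, over the first two channels, every such implementation sends at most one message. We give a short proof, based on the runs in which the receiver hears nothing. For the two reliable channels, the theorem is proved exactly as stated. For the fair channel, we need an assumption that the original proof uses tacitly: the notion of "closest world" must not rule out the loss of all pending messages. A counterexample shows that the statement is false if this assumption is dropped.

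## 1 Introduction

In a *knowledge-based program* [Halpern and Fagin 1989; Fagin, Halpern, Moses, and Vardi 1995, 1997], an agent chooses its actions by testing what it knows. Halpern and Moses [2004], HM from now on, extended these programs with tests about what would happen if the agent acted differently. Their example is the *bit-transmission problem*, in which a sender $S$ must convey a bit to a receiver $R$. The receiver does nothing, and the sender runs

$$\textbf{if } B_S\big(do(S,\mathsf{skip})>\Diamond G\big)\ \textbf{ then } \mathsf{skip}\ \textbf{ else } \mathsf{sendbit}.$$

The test says that $S$ believes that, were it to skip this round, the goal $G$ would still eventually hold. In the program $\mathsf{BT}^{>}$, the goal is that $R$ has received the bit. In $\mathsf{BT}^{\Diamond B}$, it is that $R$ has a correct belief about the bit.

It is not obvious that a sender can obey such a program, since the outcome of the test depends on the protocol that the sender is following. HM consider three channels: one delivers every message within five rounds, one delivers every message eventually, and one is merely *fair*, promising delivery only of a message that is sent infinitely often. Their main result (HM's Theorem 3.11) asserts that both programs are de facto implementable over all three channels, and that over the first two no de facto implementation sends more than one message.¹

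Their proof rests on four lemmas (HM's Lemmas 3.5, 3.6, 3.8, and 3.10), which treat different combinations of program and channel. Each works out the runs generated by the program and matches them against the runs of a candidate protocol. We know of no other proof.

These calculations can be avoided. Call a run *silent* if $R$ never receives a message in it. Both goals are reached in every run that is not silent. Implementation then comes down to two questions. Is the goal reached in the silent runs of the protocol, if there are any? And could skipping a prescribed message lead to a silent run in which the goal is missed? We answer these questions once, for a protocol in which the first skip is final. This covers all six combinations, with no listing of runs and no case analysis on delivery times.

The second question also exposes an error. HM let the closest worlds be any nonempty subset of the runs that can follow a deviation. Over the fair channel, this permits an optimistic sender, who believes that its pending messages would arrive if it were to deviate. Such a sender never sends twice, although a single message may be lost. We show that with this notion of closeness neither program has a de facto implementation. Thus, the fair-channel clause cannot be proved as printed. We prove it assuming that the closest worlds include a silent run whenever the deviation can lead to one. This assumption holds for HM's default choice, in which all the runs that can follow the deviation are closest. We also characterize the de facto implementations over the fair channel without the assumption. The rest of the theorem needs no change.

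The protocols that we use are HM's. One of them signals a bit value by silence, a device that HM credit to Hadzilacos and Halpern [1993]. The brief arguments for the message bound and for correctness are also essentially HM's. What is new here is the single verification that replaces their four lemmas, together with the characterization and the counterexample for the fair channel.

Section 2 gives the definitions. Sections 3.1 and 3.2 contain the whole proof, which uses none of HM's results. Section 3.3 explains why the extra assumption is needed, and Section 4 concludes.

¹ All statements and numbers attributed to HM refer to the arXiv version of November 2003.

## 2 Semantics of the programs

The definitions in this section are HM's, specialized to bit transmission.

### 2.1 Runs and contexts

A *run* $r$ is an infinite sequence of global states, and a *point* is a pair $(r,m)$, where $m\ge0$ is a time. Round $m+1$ leads from time $m$ to time $m+1$. A global state consists of a local state $r_i(m)$ for each agent $i\in\{S,R\}$ and a state of the environment, which records the actions performed. Each agent's local state consists of the time and its time-stamped message history, which is initially empty. The state of $S$ also contains the bit, which is $0$ or $1$ and never changes. The action $\mathsf{skip}$ does nothing, and $S$'s other action, $\mathsf{sendbit}$, sends the value of the bit to $R$.

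In each round, the environment chooses which of the messages in transit to deliver. It does not invent, duplicate, or reorder messages. There are three *contexts*.

- In $\gamma_1$, the environment must deliver each message within five rounds. In particular, a message sent in round 1 has arrived by time 5. All runs are admissible.
- In $\gamma_2$, there is no deadline. A run is admissible if every message sent is delivered.
- In $\gamma_3$, the environment acts as in $\gamma_2$. A run is admissible if, whenever a message is sent infinitely often after a time $m$, one of the copies sent after $m$ is delivered.

A *protocol* $P$ assigns a nonempty set of actions to each local state of each agent. With the context fixed, let $\mathcal R(P)$ be the set of admissible runs in which the agents follow $P$; these are the *runs of* $P$. Let $\mathcal R^+$ be the union of the sets $\mathcal R(P)$ over all protocols.

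Say that the environment is *prompt* if it delivers every message as soon as it can. We use two immediate properties of the contexts.

**(E)** Every initial segment of a run in $\mathcal R^+$ extends to a run in $\mathcal R^+$ in which the agents go on to act in any way we prescribe. It suffices to let the environment be prompt from then on.

**(D)** In $\gamma_2$ and $\gamma_3$, for all $P$, $b$, and $t$, some run of $P$ has bit $b$ and no delivery up to time $t$. It suffices to let the environment wait for $t$ rounds and then be prompt.

Property (E) is a form of the *nonexcluding* condition of Fagin et al. [1995].

### 2.2 Counterfactuals and belief

Formulas are evaluated at the points of $\mathcal R^+$, relative to a protocol $P$. At $(r,m)$, the formula $do(i,\mathsf a)$ holds if $i$ performs $\mathsf a$ in round $m+1$, the formula $\mathit{recbit}$ holds if $R$ has received a message, and $\Diamond\varphi$ holds if $\varphi$ holds at $(r,m')$ for some $m'\ge m$.

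Counterfactuals are interpreted in the style of Stalnaker [1968] and Lewis [1973]. An *order generator* $o$ assigns to each protocol $P$ and point $(r,m)$ a strict partial order on the points of $\mathcal R^+$, in which $(r,m)$ is minimal. The minimal points among those satisfying $\varphi$ are the *closest* $\varphi$-points to $(r,m)$. The formula $\varphi>\psi$ holds at $(r,m)$ if $\psi$ holds at all of them.

For $r\in\mathcal R(P)$, define $\mathtt{close}(i,\mathsf a,P,(r,m))$ as follows. If $i$ performs $\mathsf a$ in round $m+1$ of $r$, it is $\{(r,m)\}$. Otherwise, it is the set of points $(r',m)$, with $r'\in\mathcal R^+$, such that

- $r'$ agrees with $r$ through time $m$;
- $i$ performs $\mathsf a$ in round $m+1$ of $r'$; and
- apart from this one action, both agents follow $P$ in $r'$.

The generator $o$ *respects protocols* if, for all such $P$, $(r,m)$, $i$, and $\mathsf a$, the closest $do(i,\mathsf a)$-points to $(r,m)$ form a nonempty subset of $\mathtt{close}(i,\mathsf a,P,(r,m))$.²

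Belief is interpreted by means of ranks [Spohn 1988]. A *ranking generator* $\sigma$ assigns to each $P$ a function from $\mathcal R^+$ to $\mathbb N\cup\{\infty\}$. It is *deviation compatible* if the runs of rank 0 are always exactly the runs of $P$. The formula $B_i\varphi$ holds at $(r,m)$ if $\varphi$ holds at all the points of least rank among those where $i$ has state $r_i(m)$. For a deviation-compatible generator, this has the following consequence.

**(B)** If a state $\ell$ of agent $i$ occurs in $\mathcal R(P)$, then $B_i\varphi$ holds at $\ell$ iff $\varphi$ holds at every point of $\mathcal R(P)$ where $i$ has state $\ell$.

An *extended context* in $EC_j$ consists of $\gamma_j$, an order generator that respects protocols, and a deviation-compatible ranking generator, with the primitive propositions given their natural interpretation.

² HM add that this subset includes $(r,m)$. That can be meant only when $i$ performs $\mathsf a$ at $(r,m)$, since otherwise no generator would qualify. In that case it holds automatically.

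### 2.3 Implementation

Let $B_R(\mathit{bit})$ abbreviate $\bigvee_{b\in\{0,1\}}\big(\mathit{bit}=b\wedge B_R(\mathit{bit}=b)\big)$. Throughout, the goal $G$ is either $\mathit{recbit}$ or $B_R(\mathit{bit})$. We write $\mathsf{BT}(G)$ for the program displayed in the introduction, with $R$ always skipping. The two goals give $\mathsf{BT}^{>}$ and $\mathsf{BT}^{\Diamond B}$, respectively.

Evaluating the test of $\mathsf{BT}(G)$ relative to a protocol $P$ yields a deterministic protocol $\hat P$. We say that $P$ *de facto implements* $\mathsf{BT}(G)$ if $\mathcal R(P)=\mathcal R(\hat P)$ and the two protocols agree at all local states that occur in $\mathcal R(P)$.

## 3 Analysis of the bit-transmission programs

### 3.1 Two observations

Fix an extended context in $EC_1\cup EC_2\cup EC_3$. Call $P$ *plain* if, at the local states that occur in $\mathcal R(P)$, it is deterministic and tells $R$ to skip. Call a point *silent* if its run is silent. We begin by relating the goals to silence.

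**Lemma 3.1** *Let $P$ be plain.*

*(a) The formula $\mathit{recbit}\Rightarrow B_R(\mathit{bit})$ holds at every point, and $\Diamond G$ holds at every point that is not silent.*

*(b) Suppose that, for every $t$, some run of $P$ has bit $1-b$ and no delivery up to time $t$. Then $G$ never holds in a silent run with bit $b$ in which $R$ follows $P$.*

**Proof** (a) In every run of $\mathcal R^+$, the messages to $R$ carry the true bit. Once $R$ has received one, its state determines the bit, and both goals hold from then on.

(b) For every $t$, the state of $R$ with time $t$ and empty history occurs in a run of $P$ with bit $1-b$. In these states $R$ skips and, by (B), does not believe that $\mathit{bit}=b$. They are therefore the only states of $R$ in the given silent run, and neither goal holds there. ∎

Next we restate the sender's test. For a state $\ell$ of $S$ that occurs in $\mathcal R(P)$, let $C(\ell)$ consist of the closest $do(S,\mathsf{skip})$-points to $(r,m)$, as $(r,m)$ ranges over the points of $\mathcal R(P)$ with $r_S(m)=\ell$. By (B),

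$$\text{the test holds at }\ell\quad\text{iff}\quad\Diamond G\text{ holds at every point of }C(\ell).\tag{1}$$

Because $o$ respects protocols, $C(\ell)$ is nonempty, $S$ has state $\ell$ at each of its points, and $R$ follows $P$ in the corresponding runs.

**Lemma 3.2** *A protocol $P$ de facto implements $\mathsf{BT}(G)$ iff it is plain and*

*(i) $\Diamond G$ holds at every point of $\mathcal R(P)$ where $S$ skips; and*

*(ii) for every state $\ell$ occurring in $\mathcal R(P)$ at which $S$ sends, $\Diamond G$ fails at some point of $C(\ell)$.*

**Proof** If a plain protocol skips at $\ell$, then $C(\ell)$ is just the set of points of $\mathcal R(P)$ where $S$ has state $\ell$. So, by (1), the stated conditions say exactly that $P$ and $\hat P$ agree at the states occurring in $\mathcal R(P)$.

It remains to see that this agreement implies $\mathcal R(P)=\mathcal R(\hat P)$. The inclusion $\subseteq$ is immediate. Suppose that a run of $\hat P$ first departs from $P$ in round $m+1$. By (E), its initial segment through time $m$ extends to a run of $P$. Hence the two protocols agree at its local states at time $m$, a contradiction. ∎

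### 3.2 The implementability theorem

Say that an order generator *allows loss* if, for every $P$ and every point $(r,m)$ of $\mathcal R(P)$ such that $\mathtt{close}(S,\mathsf{skip},P,(r,m))$ contains a silent point, some closest $do(S,\mathsf{skip})$-point to $(r,m)$ is silent. This certainly holds if the closest points make up all of $\mathtt{close}$.

Parts (a) and (b) below are HM's Theorem 3.11, with the fair-channel clause corrected. Part (c) is their Theorem 3.4, which comes at almost no extra cost.

**Theorem 3.3** *Let $\zeta\in EC_1\cup EC_2\cup EC_3$, and let $\mathsf{BT}(G)$ be either $\mathsf{BT}^{>}$ or $\mathsf{BT}^{\Diamond B}$.*

*(a) If $\zeta\in EC_1\cup EC_2$, or if $\zeta\in EC_3$ and its order generator allows loss, then $\mathsf{BT}(G)$ has a de facto implementation in $\zeta$.*

*(b) If $\zeta\in EC_1\cup EC_2$, then $S$ sends at most one message in each run of each de facto implementation.*

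*(c) In each run of each de facto implementation, $B_R(\mathit{bit})$ eventually holds.*

**Proof** (a) Let $N=\infty$ in $\gamma_3$, and let $N=1$ otherwise. In each context, sending in the first $N$ rounds guarantees a delivery. Let $V=\{0\}$ if the context is $\gamma_1$ and $G=B_R(\mathit{bit})$, and let $V=\{0,1\}$ otherwise. Let $P$ be the protocol in which $R$ always skips and $S$ sends exactly when

$$\mathit{bit}\in V,\qquad \mathit{time}<N,\qquad\text{and}\qquad \big(\mathit{time}=0\text{ or }S\text{ sent in the previous round}\big).$$

This protocol is plain, and once $S$ has skipped a round, $P$ never has it send again. We check the two conditions of Lemma 3.2.

*Condition (i).* A run of $P$ whose bit is in $V$ is not silent, so Lemma 3.1(a) applies. If the bit is not in $V$, then the context is $\gamma_1$, the goal is $B_R(\mathit{bit})$, and the bit is 1. This run is silent, whereas every run of $P$ with bit 0 has a delivery by time 5. By (B), $R$ correctly believes that the bit is 1 from time 5 on.

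*Condition (ii).* Suppose that $S$ sends at a state $\ell$ occurring in $\mathcal R(P)$, with bit $b$ and time $m$. We first find a silent point in $C(\ell)$.

If $N=1$, then $m=0$. A sender that skips at time 0 never sends, so every point of the nonempty set $C(\ell)$ is silent.

If $N=\infty$, use (D) to choose a run $r$ of $P$ with bit $b$ and no delivery up to time $m$. In the runs of $P$, the bit and the time determine the state of $S$, so $r_S(m)=\ell$. Continue $r$ from time $m$ with nothing sent and nothing delivered. The resulting run is admissible, since only finitely many messages are sent in it. It gives a silent point of $\mathtt{close}(S,\mathsf{skip},P,(r,m))$. Since $o$ allows loss, $C(\ell)$ contains a silent point.

In either case, $\Diamond G$ fails at this point. For $G=\mathit{recbit}$, this is the definition of silence. For $G=B_R(\mathit{bit})$, it follows from Lemma 3.1(b). The hypothesis of that lemma holds in $\gamma_2$ and $\gamma_3$ by (D). It holds in $\gamma_1$ because there $b=0$ and the run of $P$ with bit 1 is silent.

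(b) Suppose that a de facto implementation sends a second message in some run, at state $\ell$. Then $\ell$ records an earlier message. That message is also sent in the run of each point of $C(\ell)$, and in $\gamma_1$ and $\gamma_2$ it must be delivered. By Lemma 3.1(a), $\Diamond G$ holds throughout $C(\ell)$, contradicting (ii).

(c) If $S$ never skips in the run, a message is delivered. If it does skip, $G$ eventually holds by (i). Either way, Lemma 3.1(a) shows that $B_R(\mathit{bit})$ eventually holds. ∎

The three instances of $P$ used in part (a) are the protocols that HM call $P^1(0,0)$, $P^2(0,0)$, and $P^\omega$.

### 3.3 The assumption for the fair channel

The proof of the theorem is complete. We now show that the assumption in part (a) cannot be dropped. The first step is to describe all the de facto implementations over the fair channel.

**Proposition 3.4** *Let $\zeta\in EC_3$, whether or not its order generator allows loss. For either goal $G$, a protocol $P$ de facto implements $\mathsf{BT}(G)$ in $\zeta$ iff*

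- *$P$ is plain;*
- *$S$ sends infinitely often in every run of $P$; and*
- *$C(\ell)$ contains a silent point for every state $\ell$ occurring in $\mathcal R(P)$ at which $S$ sends.*

**Proof** We may assume that $P$ is plain. By (D) and Lemma 3.1, in runs where $R$ follows $P$, the formula $\Diamond G$ fails exactly at the silent points. Thus, condition (ii) of Lemma 3.2 is the third condition above, and condition (i) says that $S$ never skips in a silent run of $P$.

If $S$ sends infinitely often in every run of $P$, then none of these runs is silent, so (i) holds. Conversely, suppose that $S$ sends only finitely often in some run of $P$. Delete all deliveries from that run, keeping the agents' actions. The result is admissible. The states of $S$ are unchanged, since $S$ received nothing. The states of $R$ now have empty histories; by (D) they occur in $\mathcal R(P)$, so $P$ prescribes $\mathsf{skip}$ at them. We have obtained a silent run of $P$ in which $S$ skips, so (i) fails. ∎

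In particular, $P^\omega$ is a de facto implementation precisely when each of its sets $C(\ell)$ contains a silent point. In proving their Lemma 3.10, HM infer the existence of such a point from the admissibility condition of $\gamma_3$. But admissibility provides a silent point only in $\mathtt{close}$, and a generator that respects protocols may leave that point out. The next result shows that no other choice of protocol repairs this step.

**Proposition 3.5** *There is an order generator for $\gamma_3$ that respects protocols and under which, for every deviation-compatible ranking generator, neither $\mathsf{BT}^{>}$ nor $\mathsf{BT}^{\Diamond B}$ has a de facto implementation.*

**Proof** Fix a protocol $P$ and a point $(r,m)$ of $\mathcal R(P)$. Consider an agent $i$ and an action $\mathsf a$ of $i$ other than the one it performs in round $m+1$ of $r$. By (E), we can choose a run $r^{i,\mathsf a}\in\mathcal R^+$ such that

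- it agrees with $r$ through time $m$;
- in round $m+1$, agent $i$ performs $\mathsf a$ and the other agent acts as in $r$;
- both agents follow $P$ afterwards; and
- the environment is prompt from round $m+1$ on.

Order the points in three layers: first $(r,m)$, then the points $(r^{i,\mathsf a},m)$, and then all the others. One point is closer than another iff it lies in an earlier layer. At points outside $\mathcal R(P)$, use the empty order.

If $i$ performs $\mathsf a$ at $(r,m)$, then $(r,m)$ is the only closest $do(i,\mathsf a)$-point. Otherwise, $(r^{i,\mathsf a},m)$ is the only $do(i,\mathsf a)$-point in the first two layers, and hence the only closest one. In both cases the point belongs to $\mathtt{close}(i,\mathsf a,P,(r,m))$. So this generator respects protocols.

Now suppose that $P$ de facto implements one of the programs. By Proposition 3.4, $S$ sends a second message in some run of $P$, say at state $\ell$. Each point of $C(\ell)$ has the form $(r^{S,\mathsf{skip}},m)$ with $r_S(m)=\ell$. In such a run, either $R$ has received a message by time $m$, or the first message is still in transit and the prompt environment delivers it. Hence $C(\ell)$ has no silent point, contradicting Proposition 3.4. ∎

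HM's statement can also be repaired by changing the channel. Suppose that the environment of $\gamma_3$ may, in addition, destroy a message in the round in which it is sent. Then Theorem 3.3(a) holds for *every* generator that respects protocols. In the case $N=\infty$ of its proof, choose $r$ so that all the messages of the first $m$ rounds are destroyed. Every point of $\mathtt{close}(S,\mathsf{skip},P,(r,m))$ is then silent, so the closest ones are too. The rest of the proof is unchanged.

## 4 Discussion

The proof is short because it never computes the system generated by the program. Lemma 3.2 reduces implementation to two checks on the states that a protocol actually reaches, and Lemma 3.1 reduces those checks to facts about silent runs. The first reduction is much like checking an equilibrium along the path of play. Halpern and Moses [2006] develop the connection between implementation and equilibrium in detail.

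The argument also shows which modeling choices matter. The positive ranks play no role. The two goals behave differently only over the channel with a deadline, where silence can convey the bit. The choice of closest worlds affects implementability only over the fair channel, where the sender keeps sending because it takes seriously the possibility that everything sent so far will be lost.

Counterfactual programs have since been used to save messages in networks with reliable links [Halpern and Petride 2007]. Proposition 3.5 suggests that extending such programs to lossy links will require an explicit condition on how the environment behaves after a deviation, in addition to the usual condition on the agents.
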